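# Achieving Optimal Precision in Quantum Learning of Coarse Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret learning finds an $\varepsilon$-coarse correlated equilibrium (CCE) of a general-sum game with $m$ players and $n$ actions each from $\widetilde O(mn/\varepsilon^2)$ payoff queries. Quantum queries are known to improve the dependence on $n$, but the right dependence on $\varepsilon$ has remained open: the known bounds are $\widetilde O(m\sqrt n/\varepsilon^{2.5})$ and $\Omega(m\sqrt n)$. We give an algorithm, LES, that finds an $\varepsilon$-CCE with $\widetilde O(mn/\varepsilon)$ quantum queries for any number of players. We prove a lower bound that matches it up to logarithms whenever $m\ge4$ and $1/(mn)\le\varepsilon\le n^{-1/2}$. A variant, Tree-LES, finds an $\varepsilon$-correlated equilibrium with $\widetilde O(mn^3/\varepsilon)$ queries. Both algorithms simulate a learning dynamic in which players switch actions rarely. The dynamic preserves an explicit measure that is the same for every game, and this measure controls both the regrets and the number of queries.

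**Keywords:** General-Sum Games, Correlated Equilibria, No-Regret Learning, Quantum Query Complexity

## 1 Introduction

Correlated and coarse correlated equilibria describe the long-run outcome of learning in general-sum games (Hart and Mas-Colell, 2000; Blum and Mansour, 2007). Learning also explains why they can be found without reading the exponentially large payoff table. If every player runs multiplicative weights against sampled actions of the others, an $\varepsilon$-CCE appears after $\widetilde O(\varepsilon^{-2})$ rounds of $mn$ queries each.

Quantum algorithms offer two basic speedups: search reduces $n$ to $\sqrt n$, and mean estimation reduces $\varepsilon^{-2}$ to $\varepsilon^{-1}$. Li, Wang and Zhang (2025) obtained the first for general-sum games. Their CCE algorithm makes $\widetilde O(m\sqrt n/\varepsilon^{2.5})$ queries, and they show that $\Omega(m\sqrt n)$ are needed. This determines the complexity for constant $\varepsilon$, but the dependence on $\varepsilon$ is worse than the classical one.

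The second speedup is harder to obtain, because the means to be estimated change as the players learn. Even for two-player zero-sum games, Bouland et al. (2023) posed the optimal query complexity as an open problem, and a recent algorithm reaches $\widetilde O(n/\varepsilon^{4/3})$ (arXiv:2612.39580). Many players add a further obstacle. Accelerated dynamics rely on payoffs changing slowly, and a payoff that depends on many moving opponents can change quickly. We therefore ask:

> *Can equilibria of general-sum games be learned with a number of quantum queries that is linear in $1/\varepsilon$ and also linear in the number of players?*

### 1.1 Contributions

We show that they can, up to logarithmic factors.

- **Coarse correlated equilibria.** LES (Algorithm 1) finds an $\varepsilon$-CCE with $\widetilde O(mn/\varepsilon)$ queries (Theorem 2.1).
- **A matching lower bound.** For $m\ge4$ and $1/(mn)\le\varepsilon\le n^{-1/2}$, every quantum algorithm needs $\widetilde\Omega(mn/\varepsilon)$ queries (Theorem 2.2).
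- **Correlated equilibria (CE).** Tree-LES (Algorithm 2) finds an $\varepsilon$-CE with $\widetilde O(mn^3/\varepsilon)$ queries (Theorem 3.1).

In particular, for bounded $n$ and $m\ge1/\varepsilon$, both problems have complexity $\widetilde\Theta(m/\varepsilon)$. To our knowledge, no earlier bound that is linear in $m$ has an exponent of $1/\varepsilon$ below two, even for binary actions.

| Problem | Reference | Upper bound | Lower bound |
|---|---|---|---|
| Zero-sum, $m=2$ | arXiv:2612.39580 | $\widetilde O(n/\varepsilon^{4/3})$ | $\Omega(\sqrt{n\min\{n,1/\varepsilon\}})$ |
| CCE | Multiplicative weights (classical) | $\widetilde O(mn/\varepsilon^2)$ | |
| CCE | Li, Wang and Zhang (2025) | $\widetilde O(m\sqrt n/\varepsilon^{2.5})$ | $\Omega(m\sqrt n)$ |
| CCE | **This paper** | $\widetilde O(mn/\varepsilon)$ | $\widetilde\Omega(mn/\varepsilon)$ |
| CE | Blum and Mansour (2007) (classical) | $\widetilde O(mn^2/\varepsilon^2)$ | |
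| CE | Li, Wang and Zhang (2025) | $\widetilde O(m\sqrt n)$, fixed $\varepsilon$ | $\Omega(m\sqrt n)$ |
| CE | **This paper** | $\widetilde O(mn^3/\varepsilon)$ | $\widetilde\Omega(mn/\varepsilon)$ |

*Table 1: Query bounds. One query returns one player's payoff at one profile. Our lower bounds hold in the range of Theorem 2.2.*

### 1.2 Related works

**Quantum algorithms for games.** Sublinear quantum algorithms for zero-sum games were given by van Apeldoorn and Gilyén (2019) and Li, Chakrabarti and Wu (2019). Bouland et al. (2023) and Gao et al. (2023) reached $\widetilde O(\sqrt n/\varepsilon^{2.5})$ queries through faster Gibbs sampling. The zero-sum lower bound in Table 1 also appears in Senge (2026). The closest work to ours is Li, Wang and Zhang (2025), whose CCE upper bound we improve for $\varepsilon\ll n^{-1/3}$.

**Classical queries and fast dynamics.** Goldberg and Roth (2016) study the query complexity of approximate CE. Hart and Nisan (2018) show that randomization and approximation are both needed for polynomial complexity. With exact expected payoffs, optimistic multiplicative weights needs $\widetilde O(m/\varepsilon)$ rounds (Daskalakis et al., 2021). Each round uses $mn$ expectations, so this route is superlinear in $m$.

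**Learning with few switches.** Our switching rule is related to lazy perturbed leaders (Kalai and Vempala, 2005), the shrinking dartboard (Geulen et al., 2010), and regret matching with inertia (Hart and Mas-Colell, 2000). Rare switching cannot give small regret against an arbitrary adaptive adversary; see Altschuler and Talwar (2018). Our guarantee therefore concerns all the players together.

**Invariant measures and multiple scales.** Volume preservation has been used to prove recurrence and non-convergence of learning dynamics (Mertikopoulos et al., 2018; Flokas et al., 2020). We use a weighted form of it to bound regret. Our process is piecewise deterministic, like the zig-zag sampler (Bierkens et al., 2019), and we verify its invariant measure by exhibiting the reversed process (Kelly, 1979). Dyadic update schedules appear in private counting (Dwork et al., 2010) and in matrix-game solvers (Karmarkar et al., 2026).

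### 1.3 Paper organization and notation

Section 2 treats CCE and Section 3 treats CE. Section 4 explains the proofs, and Section 5 lists what remains open. The appendix contains the full proofs.

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\Lambda=\log(2mn/\varepsilon)$. The profile $(b,a_{-i})$ is $a$ with its $i$-th entry replaced by $b$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\Lambda$.

## 2 Coarse Correlated Equilibria

### 2.1 Problem Setup

There are $m$ players, each with $n\ge2$ actions and an unknown utility $u_i:[n]^m\to[0,1]$. Utilities are given in binary through the oracle
$$|i,a,z\rangle\mapsto|i,a,z\oplus u_i(a)\rangle .$$
We count oracle calls. As usual in query complexity, all other operations are free, including real arithmetic and sampling from known distributions.

**Goal.** Given $\varepsilon\in(0,1)$, output a classical description of a distribution $\mu$ on $[n]^m$ such that
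$$\mathbb E_{a\sim\mu}\big[u_i(b,a_{-i})-u_i(a)\big]\le\varepsilon\qquad\text{for all } i\in[m],\ b\in[n].$$
Such a $\mu$ is an $\varepsilon$-CCE.

### 2.2 Algorithm Development

We define a process in continuous time and then explain how to simulate it.

The process has one *counter* for each pair $c=(i,b)$, so there are $N=mn$ counters. At profile $a$, the counter has velocity
$$v_c(a)=u_i(b,a_{-i})-u_i(a)\in[-1,1].$$
Call it *marked* if $b=a_i$. Marked counters have velocity zero.

Fix a horizon $T=2^L$ with $L\ge1$. Each counter has $L+1$ real-valued *copies* $r_c^0,\dots,r_c^L$, and we set $r_c^{-1}=0$. Copy $0$ drives the play. Copy $L$ records the true regret, up to its initial value. The other copies link these two.

**Algorithm 1: Lazy Exponential Switching (LES)**

1. **Initialize.** Set $a=(1,\dots,1)$. Draw all differences $r_c^j-r_c^{j-1}$, for $0\le j\le L$, independently and uniformly from $[-1,0]$.
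2. **Run on $[0,T]$** with the following rules.
   - *Drift.* Every copy $r_c^j$ moves with velocity $v_c(a)$.
   - *Switch.* Player $i$ switches to each $b\ne a_i$ at rate $\exp(r^0_{i,b})\,u_i(b,a_{-i})$.
   - *Redraw.* At each integer $0<t<T$, take the levels $j$ with $2^j\mid t$ in increasing order. For every $c$, redraw $r_c^j$ from the density
   $$p(r)\propto\exp\big(sr-e^{r-\alpha}-e^{\beta-r}\big),\qquad \alpha=r_c^{j-1},\quad\beta=r_c^{j+1}.\tag{1}$$
   Here $s=1$ if $j=0$ and $c$ is marked, and $s=0$ otherwise.
3. **Output** the distribution $\mu$ of $a(t)$ for $t$ uniform on $[0,T]$.

The switching rates are bounded on each unit interval, so there are finitely many switches. Copy $L$ is never redrawn.

**Quantum simulation.** The simulator stores the path $a(\cdot)$. For each copy, it also stores the last time $t_0$ at which that copy was drawn and the value drawn. The current value is
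$$r_c^j(t)=r_c^j(t_0)+\int_{t_0}^t v_c(a(\tau))\,d\tau,\qquad t-t_0\le2^j.\tag{2}$$
The simulator never computes this integral exactly. It makes each random decision by rejection sampling, and it refines quantum estimates of (2) only until that decision is determined.

### 2.3 Theoretical Guarantees

**Theorem 2.1.** *Let $T$ be the least power of two that is at least $C\Lambda^2/\varepsilon$, for a large universal constant $C$. For every game, the quantum simulation of LES makes*
$$O\big(mn\Lambda^7/\varepsilon\big)$$
*queries and outputs an $\varepsilon$-CCE with probability at least $0.9$.*

**Theorem 2.2.** *There is a universal $\varepsilon_0>0$ with the following property. Let $m\ge4$, $n\ge2$ and $1/(mn)\le\varepsilon\le\min\{\varepsilon_0,n^{-1/2}\}$. A quantum algorithm that outputs an $\varepsilon$-CCE of every game with probability at least $2/3$ needs*
$$\Omega\left(\frac{mn}{\varepsilon\log^3(1/\varepsilon)}\right)$$
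*queries in the worst case.*

In this range the complexity is therefore $\widetilde\Theta(mn/\varepsilon)$. Up to logarithms, finding an equilibrium costs the same as running one quantum mean estimation for each of its $mn$ constraints.

## 3 Correlated Equilibria

### 3.1 Problem Setup

The game and the oracle are as before. A distribution $\mu$ is an $\varepsilon$-CE if
$$\mathbb E_{a\sim\mu}\big[u_i(\phi(a_i),a_{-i})-u_i(a)\big]\le\varepsilon\qquad\text{for all } i\in[m],\ \phi:[n]\to[n].$$

### 3.2 Algorithm Development

There is now a counter $c=(i,p,b)$ for every player $i$ and every ordered pair of distinct actions $p,b$, so $N=mn(n-1)$. Its velocity is
$$v_c(a)=\mathbf 1\{a_i=p\}\big(u_i(b,a_{-i})-u_i(a)\big).$$
Each player also keeps a spanning tree on $[n]$, with all edges directed toward its current action. The counter $(i,p,b)$ is marked if $p\to b$ is an edge of player $i$'s tree. The root has no outgoing edge, so marked counters again have velocity zero.

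**Algorithm 2: Tree-LES.** Start from any fixed trees rooted at action $1$. Run Algorithm 1 with these counters and marks, and with the following switching rule.

- *Switch.* Player $i$ switches to $b\ne a_i$ at rate $\exp(r^0_{i,a_i,b})\,u_i(b,a_{-i})$. It adds the edge $a_i\to b$ to its tree and deletes the edge leaving $b$.

This tree update comes from the proof of the Markov chain tree theorem by Anantharam and Tsoucas (1989).

### 3.3 Theoretical Guarantees

**Theorem 3.1.** *Let $T$ be the least power of two that is at least $Cn\Lambda^2/\varepsilon$. For every game, the quantum simulation of Tree-LES makes $O(mn^3\Lambda^7/\varepsilon)$ queries and outputs an $\varepsilon$-CE with probability at least $0.9$.*

Every $\varepsilon$-CE is an $\varepsilon$-CCE. In the range of Theorem 2.2, the dependence on $m$ and $\varepsilon$ is therefore optimal up to logarithms.

## 4 Proof Overview and Mechanisms

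### 4.1 Upper bounds

Let $\sigma$ denote the discrete state: the profile in LES, or the collection of trees in Tree-LES. Define the energy $H$ and a density $\pi$ by
$$H(r)=\sum_c\sum_{j=0}^L\exp\big(r_c^j-r_c^{j-1}\big),\qquad \pi(\sigma,r)=\exp\Big(\sum_{c\text{ marked}}r_c^0-H(r)\Big).\tag{3}$$
The density is taken with respect to counting measure times Lebesgue measure. It has infinite mass, and it does not depend on the utilities.

**The process preserves $\pi$.** The payoff that player $i$ would receive from $b$ just before switching equals the payoff it does receive just after. This identity yields an explicit time reversal of the process. An arbitrary adversary could violate it by reacting to the switch, but a fixed game cannot.

**The energy controls every regret.** The initial law is at most $e^{\widetilde O(N)}\pi$, so the same holds at all later times. The relevant volume is only $e^{\widetilde O(N)}$, while $\pi$ decays like $e^{-H}$. Hence $\mathbb EH=\widetilde O(N)$. The energy is exponential in the counters, so every regret is polylogarithmic even if all the energy sits with one player. The same bound limits the total switching rate to $\widetilde O(N)$.

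**The copies make estimation cheap.** Estimating a true regret to constant accuracy costs about $T$ queries, which is too much to pay at every step. Substituting cheaper noisy estimates would in general destroy the invariance. In our process, the discrepancies between copies are part of the state, and (1) is their conditional law under $\pi$. A redraw at level $j$ needs only the two neighboring copies, whose values were known at most $2^{j+1}$ time units earlier. It costs $\widetilde O(2^j)$ queries on average over counters and occurs $T/2^j$ times. Each level thus costs $\widetilde O(NT)$.

### 4.2 Lower bound

We build a four-player game in which any approximate CCE reveals the majorities of most of $k$ hidden strings, each of length about $1/\varepsilon$. A player with many actions can be replaced by a tournament of players with few actions. Disjoint copies of the resulting game hide about $mn$ strings. An adversary argument shows that each string costs about $1/\varepsilon$ queries.

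## 5 Conclusion

We determined the quantum query complexity of CCE, up to logarithms, for $m\ge4$ and $1/(mn)\le\varepsilon\le n^{-1/2}$. The upper bound holds for all parameters, but we do not claim that it is tight outside this range. For CE, a factor of $n^2$ separates our bounds. We have bounded queries only, and the optimal gate complexity is a separate question.

# Appendix

## A Useful Lemmas

**Lemma A.1** (Amplitude estimation; Brassard et al., 2002, Theorem 12, with median amplification). *Suppose a unitary prepares a state whose flag qubit equals $1$ with probability $p$. For $\eta\in(0,1]$ and $\delta\in(0,1/2)$, one can estimate $p$ within $\eta$, with failure probability at most $\delta$, using the unitary and its inverse $O(\eta^{-1}\log(1/\delta))$ times.*

For a known distribution on profiles, four queries prepare a state with flag probability $\mathbb E[(1+v_c(a))/2]$. Applying this to (2) shows that
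$$\text{estimating } r_c^j(t)\text{ within }\eta\le1\text{ costs }O\big(2^j\eta^{-1}\log(1/\delta)\big)\text{ queries}.\tag{4}$$
We charge at least one query to every estimate.

**Lemma A.2.** *Let $V(r)=e^{r-\alpha}+e^{\beta-r}$, $y=e^{(\beta-\alpha)/2}$ and $s\in\{0,1\}$. Under the density proportional to $e^{sr-V(r)}$, we have $\mathbb EV\le2+2y$.*

**Proof.** Integration by parts gives $\mathbb E[V'-s]=0$ and $\mathbb E[(V'-s)^2]=\mathbb EV''=\mathbb EV$. Since $V^2=(V')^2+4y^2$,
$$(\mathbb EV)^2\le\mathbb E[V^2]=s^2+\mathbb EV+4y^2 .$$
Hence $\mathbb EV\le1+\sqrt{1+4y^2}\le2+2y$. ∎

## B Coarse Correlated Equilibrium Proofs

### B.1 Supporting Lemmas

The first two lemmas concern the exact process. Put $D=N(L+1)$.

**Lemma B.1** (Invariance). *Let $K$ be the transition kernel of one redraw, or of drifting and switching for a fixed time. Then $\pi K\le\pi$ as measures.*

**Lemma B.2** (Energy). *At every fixed time, and before or after any given redraw,*
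$$\mathbb EH\le\bar H:=2D\log(220T).$$

The next two lemmas concern the simulation. For the analysis, define the *corrected run* by two changes, both free of charge:

- An estimate that misses its tolerance is replaced by the true value.
- A coin left undecided by the procedure of Lemma B.3 is settled using the true values.

**Lemma B.3** (Coins). *Let $S$ consist of at most two current copies, of levels at most $j+1$. Let $f$ be a known $[0,1]$-valued function that is $\ell$-Lipschitz in the maximum norm, with $\ell\ge1$. There is a procedure that, in the corrected run, flips a coin with bias exactly $f(S)$ at expected cost $O(2^j\ell\log^2(1/\delta))$. It leaves the coin undecided with probability at most $4\delta$.*

**Lemma B.4** (Redraws). *There is a procedure that, in the corrected run, samples exactly from (1) at expected cost $O(2^j(1+y)\log^2(1/\delta))$, where $y=e^{(\beta-\alpha)/2}$.*

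Both statements hold conditionally on the entire past of the run. All four lemmas are proved in Section B.3.

### B.2 Proof of Theorem 2.1

**Step 1: Bounding the regret.** By Lemma B.2 and Markov's inequality, the exact process has $H\le100\bar H$ at time $T$ with probability at least $0.99$. Each difference $r_c^j-r_c^{j-1}$ is at most $\log H$, and $r_c^L(0)\ge-(L+1)$. On this event, every counter satisfies
$$T\,\mathbb E_{a\sim\mu}v_c(a)=r_c^L(T)-r_c^L(0)\le(L+1)\big(1+\log(100\bar H)\big).\tag{5}$$
The right side is $O((\Lambda+\log C)^2)$, which is at most $C\Lambda^2\le\varepsilon T$ for large $C$. Thus $\mu$ is an $\varepsilon$-CCE.

**Step 2: Simulating the switches.** We use thinning (Lewis and Shedler, 1979). At each integer $0\le t<T$, every value $r_c^0(t)$ has just been drawn and is known. During $(t,t+1)$, propose each counter $c$ at the constant rate $\exp(r_c^0(t)+1)$.

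Suppose $c=(i,b)$ is proposed at time $\tau$. Discard it if $b=a_i$. Otherwise query $u_i(b,a_{-i})$ and accept the switch with probability
$$u_i(b,a_{-i})\,\min\big\{1,\exp\big(r_c^0(\tau)-r_c^0(t)-1\big)\big\}.$$
Since $|v_c|\le1$, the exponential is at most one at the true value of $r_c^0(\tau)$. Accepted proposals therefore have the required rate.

The acceptance probability is a $1$-Lipschitz function of $r_c^0(\tau)$, so Lemma B.3 applies. By Lemma B.2, the expected number of proposals per unit interval is at most $e\bar H$. The expected cost of all switches is $O(T\bar H\log^2(1/\delta))$.

**Step 3: Simulating the redraws.** Consider the redraws of all counters at one time and one level $j$. For counter $c$, the parameter of Lemma B.4 satisfies
$$y_c=\exp\big((r_c^{j+1}-r_c^{j-1})/2\big)\le\exp\big(r_c^{j+1}-r_c^j\big)+\exp\big(r_c^j-r_c^{j-1}\big).$$
These redraws do not change any $y_c$, so $\sum_cy_c$ is at most the energy just before them. Their expected cost is thus $O(2^j(N+\bar H)\log^2(1/\delta))$. Level $j$ is redrawn at fewer than $T/2^j$ times. Summing over levels and adding Step 2, the corrected run has expected cost at most
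$$Q_0=O\big(TL\bar H\log^2(1/\delta)\big).$$

**Step 4: Finishing up.** Stop the real run if it would exceed $100Q_0$ queries. Take $\delta=c_0(NT)^{-3}$, with a universal $c_0$ small enough that $500\delta Q_0\le0.01$.

The corrected run has the law of the exact process, and it exceeds the query limit with probability at most $0.01$. The two runs agree until the first correction. Within the limit there are at most $100Q_0$ estimates and $100Q_0$ coins, so a correction occurs with probability at most $500\delta Q_0\le0.01$.

Together with Step 1, the real run succeeds with probability at least $0.97$. Its cost is $O(NT\Lambda^5)=O(mn\Lambda^7/\varepsilon)$. ∎

### B.3 Proofs of Supporting Lemmas

**Proof of Lemma B.1.** As a function of $r_c^j$ alone, with $j<L$, the density $\pi$ is proportional to (1). A redraw therefore preserves $\pi$.

For the drift and the switches, write $w_c=\exp(r_c^0)$. Let $q(\sigma\to\sigma')$ denote the switching rates and $\lambda$ their sum. Define a *reversed process* with velocities $-v_c(a)$, in which player $i$ switches to $b\ne a_i$ at rate $w_{i,b}\,u_i(a)$. Let $q^*$ and $\lambda^*$ denote its rates and their sum. We claim that
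$$\pi(\sigma,r)\,q(\sigma\to\sigma')=\pi(\sigma',r)\,q^*(\sigma'\to\sigma),\tag{6}$$
$$\frac{d}{dt}\log\pi(\sigma,r(t))=\lambda^*-\lambda\quad\text{along the forward drift}.\tag{7}$$

For (6), consider the switch from $a$ to $a'=(b,a_{-i})$. Both sides equal
$$e^{-H}\,w_{i,a_i}\,w_{i,b}\,u_i(a')\prod_{i'\ne i}w_{i',a_{i'}}.$$
For (7), marked counters do not move, and the differences $r_c^j-r_c^{j-1}$ with $j\ge1$ are constant. The derivative is therefore $-\sum_cw_cv_c(a)$, which equals $\lambda^*-\lambda$.

Now fix a duration $\tau$. A *skeleton* consists of discrete states $\sigma_0,\dots,\sigma_k$ and switching times $0<t_1<\dots<t_k<\tau$. Applying (7) between switches and (6) at each switch gives
$$\pi(\sigma_0,r(0))\,e^{-\int_0^\tau\lambda}\prod_{l=1}^kq(\sigma_{l-1}\to\sigma_l)=\pi(\sigma_k,r(\tau))\,e^{-\int_0^\tau\lambda^*}\prod_{l=1}^kq^*(\sigma_l\to\sigma_{l-1}),\tag{8}$$
where the $l$-th rates are evaluated at $r(t_l)$. The left side is the joint density of the starting point and the skeleton when the process starts from $\pi$.

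Velocities depend only on the discrete state. For a fixed skeleton, the map $r(0)\mapsto r(\tau)$ is thus a translation and has Jacobian one. To obtain the density of $\pi K$ at a given endpoint, we sum and integrate the right side of (8) over all skeletons ending there. The result is $\pi$ at that endpoint, multiplied by the probability that the reversed process started there makes finitely many switches in time $\tau$. This probability is at most one. ∎

**Proof of Lemma B.2.** Use the coordinates $x_c^j=r_c^j-r_c^{j-1}$, which have Jacobian one. The initial density equals one on its support, where $\pi\ge e^{-N-D}\ge e^{-2D}$. By Lemma B.1, the law at every stage is at most $e^{2D}\pi$.

Copy $L$ only drifts, so $r_c^L\ge-(L+1)-T\ge-2T$ always. Hence, on the support of the law,
$$1\le\prod_c\exp\Big(1+\frac1{2T}\sum_{j=0}^Lx_c^j\Big).$$
Inserting this factor gives
$$\mathbb Ee^{H/2}\le e^{2D+N}\sum_\sigma\prod_{c,j}\int_{\mathbb R}\exp\Big(\xi_{c,j}\,x-\tfrac12e^x\Big)dx,$$
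where $\xi_{c,j}=1+\frac1{2T}$ if $j=0$ and $c$ is marked in $\sigma$, and $\xi_{c,j}=\frac1{2T}$ otherwise.

Each integral equals $2^\xi\Gamma(\xi)\le4T$. There are at most $e^N$ discrete states, and $N\le D$. Therefore $\mathbb Ee^{H/2}\le(4e^4T)^D\le(220T)^D$. Jensen's inequality completes the proof. ∎

**Proof of Lemma B.3.** We compare a uniform variable with successively finer bounds, as in the series method (Devroye, 1986).

Draw $U$ uniformly from $[0,1]$. For $k=0,1,\dots,\lceil\log_2(1/\delta)\rceil$, compute an estimate $\hat S$ within $2^{-k}/\ell$ of $S$. If $|f(\hat S)-U|>2^{-k}$, return $\mathbf 1\{U<f(\hat S)\}$. Any returned value equals $\mathbf 1\{U<f(S)\}$.

The procedure continues past stage $k$ only if $|f(S)-U|\le2^{1-k}$, which has probability at most $2^{2-k}$. By (4), stage $k$ costs $O(2^{j+k}\ell\log(1/\delta))$. Summing over stages gives the expected cost. The coin is undecided after the last stage with probability at most $4\delta$. ∎

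**Proof of Lemma B.4.** First estimate $\alpha$ and $\beta$ within $1$. This gives $\hat y\in[y/e,ey]$. Put $\eta=1/(1+\hat y)$. Estimate both again within $\eta/2$, and shift the results to obtain
$$\bar\alpha\in[\alpha,\alpha+\eta],\qquad\bar\beta\in[\beta-\eta,\beta].$$
By (4), these estimates cost $O(2^j(1+y)\log(1/\delta))$.

Let $V(r)=e^{r-\alpha}+e^{\beta-r}$, and define $\bar V$ in the same way from $\bar\alpha,\bar\beta$. Then $\bar V\le V\le e^\eta\bar V$. Repeatedly propose $r$ from the known density proportional to $e^{sr-\bar V(r)}$, and accept it with probability
$$f(\alpha,\beta)=\min\big\{1,e^{\bar V(r)-V(r)}\big\}.$$
The accepted value has density (1) and is known to the simulator.

Under the proposal, Lemma A.2 gives $\mathbb E\bar V\le2+2y$. We also have $\eta\le\min\{1,e/(1+y)\}$. By Jensen's inequality, each proposal is accepted with probability at least
$$\exp\big(-(e^\eta-1)\,\mathbb E\bar V\big)\ge\exp\big(-4\eta(1+y)\big)\ge e^{-4e}.$$

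Finally, fix $r$ and $\bar V(r)$, and view $f$ as a function of $(\alpha,\beta)$. Wherever $f<1$,
$$|\partial_\alpha f|+|\partial_\beta f|=Ve^{\bar V-V}\le1+\bar V.$$
Thus $f$ is $(1+\bar V(r))$-Lipschitz. By Lemma B.3, one proposal has expected cost $O(2^j(1+y)\log^2(1/\delta))$. The probability of reaching the $k$-th proposal decays geometrically in $k$, which proves the bound. ∎

## C Correlated Equilibrium Proofs

**Proof of Theorem 3.1.** We check the parts of Appendix B that depend on the switching rule.

**Step 1: The reversed process.** Let $a'$ be the current profile, with $a'_i=b$. For each $z\ne b$, player $i$ makes the following move at rate $w_{i,b,z}\,u_i(a')$. It adds the edge $b\to z$, which closes a unique directed cycle. It then deletes the edge $p\to b$ by which that cycle enters $b$. The result is a tree rooted at $p$.

These moves are exactly the inverses of the forward moves. Indeed, a forward switch from $p$ to $b$ adds $p\to b$ and deletes some edge $b\to z$. Afterwards, the path from $z$ to the root $b$ ends with the edge $p\to b$.

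For such a switch $\sigma\to\sigma'$, definition (3) gives $\pi(\sigma,r)\,w_{i,p,b}=\pi(\sigma',r)\,w_{i,b,z}$. Multiplying by $u_i(a')$ gives (6). Marked counters do not move, and
$$\lambda-\lambda^*=\sum_i\sum_{b\ne a_i}w_{i,a_i,b}\big(u_i(b,a_{-i})-u_i(a)\big)=\sum_cw_cv_c(a),$$
which gives (7). Lemma B.1 follows as before.

**Step 2: Energy and simulation.** There are $n^{n-1}$ rooted trees on $[n]$, so there are $n^{m(n-1)}\le e^N$ discrete states. Lemma B.2 therefore holds. In the thinning step, discard a proposed counter $(i,p,b)$ unless $a_i=p$. The rest of the simulation is unchanged and costs $O(NT\Lambda^5)=O(mn^3\Lambda^7/\varepsilon)$.

**Step 3: Finishing up.** With the new value of $T$, inequality (5) gives $\mathbb E_\mu v_c\le\varepsilon/n$ for every counter. The gain of player $i$ from a map $\phi$ is $\sum_{p:\phi(p)\ne p}\mathbb E_\mu v_{i,p,\phi(p)}\le\varepsilon$. ∎

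## D Lower Bound Proofs

### D.1 A Supporting Lemma

The following is an instance of the adversary method (Ambainis, 2002).

**Lemma D.1.** *Let $d\ge2$ be even. Draw $z_1,\dots,z_B$ independently and uniformly from the strings in $\{\pm1\}^d$ with sum $\pm2$, and let $\theta_l$ be the sign of the sum of $z_l$. Suppose a quantum algorithm guesses all the $\theta_l$, with success probability at least $3/5$ on average over $l$. Then it makes at least $Bd/400$ entry queries.*

**Proof.** Obtain $z^{(l)}$ from $z=(z_1,\dots,z_B)$ by flipping two uniformly chosen entries of $z_l$ that equal $\theta_l$. This changes $\theta_l$, and the pair $(z,z^{(l)})$ is exchangeable. Given $z$, each position of $z_l$ is flipped with probability at most $4/d$.

Defer all measurements, let $\psi(z)$ be the state of the algorithm, and put
$$\Phi=\sum_l\mathbb E\big\|\psi(z)-\psi(z^{(l)})\big\|^2 .$$
Initially $\Phi=0$, and only queries change it. Let $\Pi_l$ project the query register onto the two flipped positions. The two oracles agree outside the range of $\Pi_l$, so a query increases the $l$-th squared distance by at most
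$$4\,\|\Pi_l\psi(z)\|\,\|\Pi_l\psi(z^{(l)})\|\le2\|\Pi_l\psi(z)\|^2+2\|\Pi_l\psi(z^{(l)})\|^2 .$$
We have $\sum_l\mathbb E\|\Pi_l\psi(z)\|^2\le4/d$. By exchangeability, each query increases $\Phi$ by at most $16/d$.

If the $l$-th guess is correct with probability $p_l$, the final states satisfy $2p_l-1\le\mathbb E\|\psi(z)-\psi(z^{(l)})\|$. By Cauchy–Schwarz, the final value of $\Phi$ is at least $B/25$. ∎

### D.2 Proof of Theorem 2.2

**Step 1: A four-player game.** Let $k,d$ be powers of two with $2\le d\le k/128$. Let $\mathcal T_k$ consist of the nonconstant rows of the Sylvester–Hadamard matrix of order $k$, together with their negatives. Each of these vectors sums to zero. For a distribution $P$ on $[k]$, Parseval's identity gives
$$\max_{t\in\mathcal T_k}\langle t,P\rangle\ge\|P-\mathsf u\|_2,\tag{9}$$
where $\mathsf u$ denotes the uniform distribution.

Take $k$ strings as in Lemma D.1, and define the following game.

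| Player | Action | Utility |
|---|---|---|
| 1 | $(g,s)\in[k]\times\{\pm1\}$ | $s\,z_g(j)-t(g)$ |
| 2 | $j\in[d]$ | $-s\,z_g(j)-t'(j)$ |
| 3 | $t\in\mathcal T_k$ | $t(g)$ |
| 4 | $t'\in\mathcal T_d$ | $t'(j)$ |

Put $\gamma=2/d$ and $f=\frac1k\sum_g(\theta_gz_g-\gamma\mathbf 1)$. The entries of $f$ sum to zero. The summands are independent and centered, so $\mathbb E\|f\|_2^2\le d/k$. Thus $\|f\|_2\le1$ except with probability $1/128$.

Assume this event, and let $\mu$ be an $\varepsilon'$-CCE. Let $P$ and $Y$ be the marginals of $g$ and $j$. Consider these deviations:

- Player 1 plays $(g,\theta_g)$ with $g$ uniform.
- Player 2 plays a uniform $j$.
- Players 3 and 4 play the maximizers in (9).

Using $\langle Y,f\rangle\ge-\|Y-\mathsf u\|_2$, we obtain
$$\begin{aligned}
\mathbb E_\mu[s\,z_g(j)-t(g)]&\ge\gamma-\|Y-\mathsf u\|_2-\varepsilon',\\
\mathbb E_\mu[-s\,z_g(j)-t'(j)]&\ge-\gamma\,\mathbb E_\mu[s\theta_g]-\varepsilon',\\
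\mathbb E_\mu[t(g)]&\ge\|P-\mathsf u\|_2-\varepsilon',\\
\mathbb E_\mu[t'(j)]&\ge\|Y-\mathsf u\|_2-\varepsilon'.
\end{aligned}$$
The left sides sum to zero, so
$$\|P-\mathsf u\|_2+2\gamma\,\mu(s\ne\theta_g)\le4\varepsilon'.$$
Guess $\theta_g$ by drawing $s$ from $\mu$ conditioned on $g$, or arbitrarily if $P(g)=0$. The error probability, averaged uniformly over $g$, is at most
$$\mu(s\ne\theta_g)+\tfrac12\|P-\mathsf u\|_1\le\varepsilon'\big(d+2\sqrt k\big).\tag{10}$$

**Step 2: Reducing the number of actions.** Rescale the utilities from $[-2,2]$ to $[0,1]$. Duplicate actions so that each of the four players has $2k$ of them.

Let $n'$ be the largest power of two that is at most $n$. Place each player's actions at the leaves of a tree, built by grouping $n'$ nodes at a time, with a possibly smaller group at the root. The tree has at most $\max\{1,4k/n'\}$ internal nodes and depth $h\le\log_2(2k)$.

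Replace the player by one new player for each internal node, whose action is a child of that node. Following the chosen children down from a node $x$ leads to a leaf, denoted $\mathrm{leaf}(x)$. The leaf reached from the root is the *effective action* of the original player. Node $x$ receives the original player's utility for $\mathrm{leaf}(x)$ against the other three effective actions.

If $x$ deviates to a child $x'$, it receives the utility of $\mathrm{leaf}(x')$. Summing the CCE constraints along the path from the root to any leaf shows that an $\varepsilon$-CCE of the new game induces an $\varepsilon'$-CCE of the unscaled four-player game, with $\varepsilon'=4h\varepsilon$.

Every utility depends on at most one entry of the strings. A game query can therefore be simulated with two entry queries.

**Step 3: Finishing up.** Put $\kappa=\log_2(2/\varepsilon)$, and fix $c_1>0$ with $8(c_1+2\sqrt{c_1})\le1/20$. Let $k$ and then $d$ be the largest powers of two satisfying
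$$k\le\min\Big\{\frac{mn}{32},\frac{c_1}{(\varepsilon\kappa)^2}\Big\},\qquad d\le\min\Big\{\frac k{128},\frac{c_1}{\varepsilon\kappa}\Big\}.$$
Since $mn\ge1/\varepsilon$, we have $d=\Omega(1/(\varepsilon\kappa))$, and $d\ge2$ when $\varepsilon_0$ is small. Since $n\le\varepsilon^{-2}$, we have $k=\Omega(n/\kappa^2)$. Also $h\le2\kappa$, so the bound (10) is at most $1/20$.

One copy of the game uses at most $G=4\max\{1,4k/n'\}\le m$ players. Take $\lfloor m/G\rfloor$ disjoint copies with independent strings. Give leftover players constant utilities, and duplicate actions so that everyone has exactly $n$. The total number of strings is
$$B=k\lfloor m/G\rfloor\ge\frac m8\min\{k,n'/4\}=\Omega(mn/\kappa^2).$$

An $\varepsilon$-CCE of the whole game restricts to an $\varepsilon$-CCE of each copy. An algorithm as in the theorem therefore guesses the signs with average error at most $\frac13+\frac1{128}+\frac1{20}<\frac25$. By Lemma D.1, it makes at least
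$$\frac{Bd}{800}=\Omega\Big(\frac{mn}{\varepsilon\kappa^3}\Big)$$
queries to the game. ∎
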